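# A Short Proof of the Lower Bounds on the Rate of Learning in Social Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian agents guess a binary state in sequence, each using a private signal and one earlier action. Lobel, Acemoglu, Dahleh and Ozdaglar bounded the error probability of agent $n$ when private beliefs have polynomial tails of degree $K$. Their bound is $O(n^{-1/(K+1)})$ if the observed action is the latest one, and $O((\log n)^{-1/(K+1)})$ if it is drawn uniformly from the past. We derive both bounds from the definition of equilibrium, using one suboptimal decision rule and one telescoping sum. The proof needs no description of equilibrium strategies, no comparison sequence and no differential equation, and it gives the better exponent $1/K$. Changing its last step gives $1/(K-1)$, which an example shows to be the best possible.

## I. Introduction

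This paper concerns the speed at which information accumulates when every agent sees a single past action. Under *immediate neighbor sampling*, the agent sees the action taken just before her own. Under *random sampling*, she sees the action of a uniformly chosen predecessor. The main theorem of Lobel, Acemoglu, Dahleh and Ozdaglar [7, Propositions 2 and 3] gives a polynomial bound on the error probability in the first network and a logarithmic bound in the second.

Their proof has two layers. The first, imported from [1], determines the equilibrium thresholds, expresses an agent's accuracy in terms of them, and estimates this expression to bound her improvement over her neighbor. The second, carried out separately for each network, compares the accuracies with a recursively defined sequence, interpolates that sequence, and compares the interpolation with the solution of a differential equation.

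We replace both layers. Lemma 1 and Proposition 1 below form the entire proof, and they rely on no outside result. We obtain the following:

- With immediate neighbor sampling the error probability is $O(n^{-1/K})$, and with random sampling it is $O((\log n)^{-1/K})$. These bounds imply those of [7]. Both come from one inequality that holds for every signal structure.
- A refinement, not needed for the theorem of [7], raises the exponent to $1/(K-1)$. This is optimal in both networks for every admissible $K$.

The idea is as follows. A neighbor who errs with probability $e$ errs with probability at least $e$ in one of the two states. Her observer can copy her, except when the observer's own signal gives that state probability at least $1-e/2$. This rule changes the neighbor's action on a single event, so its gain can be read off directly. The gains accumulated along the sequence cannot exceed $1/2$, and hence the error cannot stay large for long.

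Comparing an agent with an imitator is the *improvement principle* of Banerjee and Fudenberg [2], Smith and Sørensen [9] and Acemoglu et al. [1]; see Golub and Sadler [4] for a survey. Kartik et al. [5] prove a general version by compactness, without rates. Rules that change a binary decision only after an extreme signal go back to Cover [3], and Sugano [10] uses a one-sided comparison rule to prove a failure of learning. Summing improvements along a path is also a familiar device, used for instance by Kearns, Roth and Ryu [6] for regression on networks. The averaging identity we use for random sampling is taken from [7].

The closest later work is Rosenberg and Vieille [8], who relate the efficiency of learning under immediate neighbor sampling to the distribution of private beliefs. We claim no priority for the exact recursion or the sharp exponent in that network with symmetric signals. Our contribution is the short derivation, which covers asymmetric signals and both networks at once.

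Section II sets up the model and proves the improvement bound. Section III derives the rates, Section IV shows that they are sharp, and Section V concludes.

## II. Model

The model is that of [7]. The state $\theta$ is uniform on $\{0,1\}$, and $P_j$ denotes probability conditional on $\theta=j$. Given $\theta$, the signals $s_1,s_2,\dots$ are independent with law $F_\theta$, where $F_0$ and $F_1$ are distinct and mutually absolutely continuous.

Agent 1 sees only $s_1$. Agent $n\ge2$ sees $s_n$, her neighborhood $B(n)=\{b\}$, and the action $x_b$. Under immediate neighbor sampling, $b=n-1$. Under random sampling, $b$ is uniform on $\{1,\dots,n-1\}$, independently of the state, the signals and the other neighborhoods. Each agent $n$ chooses an action $x_n\in\{0,1\}$.

*Definition 1:* A strategy profile is an *equilibrium* if each agent $n$ minimizes her error probability
$$e_n=P(x_n\ne\theta),$$
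given the strategies of the others.

Fix any equilibrium. A constant action is always available, so $e_n\le 1/2$.

For $n>b$, let $f_b$ be the smallest error probability of a decision based on $(s_n,x_b)$. Given the state, $s_n$ has law $F_\theta$ and is independent of $x_b$, so $f_b$ does not depend on $n$. Since $B(n)$ is independent of $(\theta,s_n,x_b)$, optimality gives
$$P(x_n\neq\theta\mid B(n)=\{b\})=f_b \tag{1}$$
for every $b$ that agent $n$ may observe.

The *private belief* of agent $n$ is $p_n=P(\theta=1\mid s_n)$. Write $G_j(r)=P_j(p_n\le r)$. Since
$$P(\theta=1,\ p_n\le r)=E[p_n\mathbf 1\{p_n\le r\}]\le rP(p_n\le r),$$
we have $G_1(r)\le r\,(G_0(r)+G_1(r))$, that is,
$$rG_0(r)\ge(1-r)G_1(r). \tag{2}$$
We measure the frequency of extreme beliefs by the nondecreasing function
$$T(r)=\min\{P_1(p_n\le r),\ P_0(p_n\ge 1-r)\}.$$

*Lemma 1:* For every agent $b$,
$$e_b-f_b\ge\tfrac14\,T(e_b/2).$$

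*Proof:* Let $r=e_b/2\le1/4$. The numbers $P_0(x_b=1)$ and $P_1(x_b=0)$ have average $2r$. Exchanging the labels 0 and 1 leaves $T$ unchanged, so we may assume $P_0(x_b=1)\ge 2r$.

Consider the rule that chooses 0 if $p_n\le r$ and copies $x_b$ otherwise. It differs from $x_b$ exactly on the event $\{p_n\le r,\ x_b=1\}$. There it removes an error if $\theta=0$ and creates one if $\theta=1$. By conditional independence and then Eq. (2),
$$
\begin{aligned}
e_b-f_b&\ge \tfrac12G_0(r)P_0(x_b=1)-\tfrac12G_1(r)P_1(x_b=1)\\
&\ge rG_0(r)-\tfrac12G_1(r)\\
&\ge\left(\tfrac12-r\right)G_1(r)\ \ge\ \tfrac14T(r). \qquad\blacksquare
\end{aligned}
$$

## III. Rate of Convergence

The rates depend on the following condition on the signals.

*Definition 2:* Private beliefs have *polynomial shape*, with constants $C,K>0$, if
$$T(r)\ge Cr^K\quad\text{for all } r\in[0,1/4]. \tag{3}$$

With $r=(1-\alpha)/2$ and a rescaled $C$, this is the inequality displayed after Definition 2 of [7], which is the form of the hypothesis used in the proofs there. (Eq. (3) of [7] is misprinted: at $\alpha=1$ it requires $G_0(0)>0$, which absolute continuity excludes.) The condition also covers *polynomial tails*, where the bound is assumed only on some interval $[0,\varepsilon]$ with $0<\varepsilon\le 1/4$. Indeed, in that case $T(r)\ge T(\varepsilon r)\ge C\varepsilon^Kr^K$ on $[0,1/4]$. Unlike [7], we do not assume that $G_0$ and $G_1$ are continuous.

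Let $w_b=1$ under immediate neighbor sampling and $w_b=1/b$ under random sampling, and put $W_n=\sum_{b=1}^{n-1}w_b$. Thus $W_n=n-1$ in the first case and $W_n\ge\log n$ in the second.

*Proposition 1:* For every signal structure and every $n\ge2$,
$$T(e_n/2)\le 2/W_n.$$
Under polynomial shape, it follows that
$$e_n\le 2\left(\frac{2}{CW_n}\right)^{1/K}.$$
In particular, $e_n=O(n^{-1/(K+1)})$ with immediate neighbor sampling and $e_n=O((\log n)^{-1/(K+1)})$ with random sampling.

*Proof:* By Eq. (1), immediate neighbor sampling gives $e_{b+1}=f_b$, while random sampling gives
$$b\,e_{b+1}=f_1+\dots+f_b=(b-1)e_b+f_b.$$
In both cases, Lemma 1 yields
$$e_b-e_{b+1}=w_b(e_b-f_b)\ge\tfrac14w_b\,T(e_b/2). \tag{4}$$
The errors are therefore nonincreasing, so $T(e_b/2)\ge T(e_n/2)$ for $b<n$. Summing Eq. (4) over $b<n$,
$$\tfrac12\ \ge\ e_1-e_n\ \ge\ \tfrac14W_n\,T(e_n/2).$$
This is the first claim. The others follow from Eq. (3) and $1/K>1/(K+1)$. $\blacksquare$

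This completes the proof of the theorem of [7]. Dividing by $e_b^K$ before summing gives a stronger bound.

*Proposition 2:* Under polynomial shape, $K>1$ and, with $c=C/2^{K+2}$,
$$e_n\le\big((K-1)\,c\,W_n\big)^{-1/(K-1)}\quad\text{for all } n\ge2.$$

*Proof:* Absolute continuity gives $p_n>0$ almost surely, so $G_0(r)\to0$ as $r\downarrow0$. By Eqs. (2) and (3), $Cr^K\le G_1(r)=o(r)$, which forces $K>1$.

We may assume $e_n>0$. Eqs. (3) and (4) give $e_b-e_{b+1}\ge c\,w_be_b^K$. Since $e_b^{-K}\le t^{-K}$ for $t\in[e_{b+1},e_b]$,
$$cW_n\le\sum_{b=1}^{n-1}\frac{e_b-e_{b+1}}{e_b^K}\le\int_{e_n}^\infty\frac{dt}{t^K}=\frac{e_n^{1-K}}{K-1}. \qquad\blacksquare$$

## IV. An Example

We now show that the exponent in Proposition 2 cannot be improved in either network. The case $K=2$ below is Example 1 of [7].

*Example 1.* Fix $K>1$. Let $h(s)=a\,(s(1-s))^{K-2}$ on $(0,1)$, where $a$ makes $h$ a probability density. Let $F_1$ and $F_0$ have densities $2s\,h(s)$ and $2(1-s)h(s)$, respectively. Then $p_n=s_n$. With $\gamma=2a/K$,
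$$T(r)=\int_0^r2s\,h(s)\,ds\sim\gamma r^K\quad\text{as } r\downarrow0.$$
Hence the beliefs have polynomial shape with exponent $K$, and $e_n\to0$ by Proposition 1. We show that in both networks
$$e_n\sim(\gamma W_n)^{-1/(K-1)}. \tag{5}$$

First, each agent has the same positive error probability in the two states. This holds for agent 1, who uses the cutoff $1/2$. Suppose it holds for agent $b$. By Bayes' rule, and up to ties of probability zero, an observer of $b$ overturns $x_b=1$ exactly when her signal is below $e_b$. She overturns $x_b=0$ exactly when it is above $1-e_b$. This rule is symmetric in the two states and errs with positive probability, so the claim follows by induction and averaging over $b$.

The two ways of overturning $x_b$ contribute equally to the gain. Therefore
$$
\begin{aligned}
e_b-f_b&=2\int_0^{e_b}\big[(1-s)e_b-s(1-e_b)\big]h(s)\,ds\\
&=2\int_0^{e_b}(e_b-s)h(s)\,ds\ \sim\ \frac{\gamma}{K-1}\,e_b^K .
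\end{aligned}
$$
By the equality in Eq. (4), $e_{b+1}=(1-u_b)e_b$, where $u_b\sim\gamma w_be_b^{K-1}/(K-1)$ tends to zero. Consequently,
$$e_{b+1}^{1-K}-e_b^{1-K}=e_b^{1-K}\big[(1-u_b)^{1-K}-1\big]\sim(K-1)u_be_b^{1-K}\sim\gamma w_b .$$
Since $W_n\to\infty$, summing over $b<n$ gives $e_n^{1-K}\sim\gamma W_n$, which is Eq. (5).

For $K=2$ we have $\gamma=1$. Then $e_n\sim1/n$ with immediate neighbor sampling and $e_n\sim1/\log n$ with random sampling. This recovers the finding of [7] that random sampling can fail to achieve any polynomial rate.

## V. Conclusion

The rate bounds of [7] follow from two facts. An agent gains at least $T(e/2)/4$ over a neighbor with error probability $e$ by overruling her in one direction only, and the error can fall by at most $1/2$ in total. The network enters only through the weight $w_b$ with which agent $b+1$ observes agent $b$. These weights sum to $n-1$ under immediate neighbor sampling and to about $\log n$ under random sampling, which accounts for the gap between the two rates.

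## References

[1] Acemoglu D., Dahleh M., Lobel I. and Ozdaglar A., "Bayesian Learning in Social Networks," *The Review of Economic Studies*, vol. 78, no. 4, pp. 1201-1236, 2011.

[2] Banerjee A. and Fudenberg D., "Word-of-mouth Learning," *Games and Economic Behavior*, vol. 46, pp. 1-22, 2004.

[3] Cover T., "Hypothesis Testing with Finite Statistics," *The Annals of Mathematical Statistics*, vol. 40, no. 3, pp. 828-835, 1969.

[4] Golub B. and Sadler E., "Learning in Social Networks," in *The Oxford Handbook of the Economics of Networks*, Oxford University Press, 2016.

[5] Kartik N., Lee S., Liu T. and Rappoport D., "Beyond Unbounded Beliefs: How Preferences and Information Interplay in Social Learning," arXiv:2103.02754, 2022.

[6] Kearns M., Roth A. and Ryu E., "Networked Information Aggregation via Machine Learning," arXiv:2507.09683, 2025.

[7] Lobel I., Acemoglu D., Dahleh M. and Ozdaglar A., "Lower Bounds on the Rate of Learning in Social Networks," *Proceedings of the American Control Conference*, 2009.

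[8] Rosenberg D. and Vieille N., "On the Efficiency of Social Learning," *Econometrica*, vol. 87, no. 6, pp. 2141-2168, 2019.

[9] Smith L. and Sørensen P., "Rational Social Learning with Random Sampling," unpublished manuscript, 1998.

[10] Sugano T., "Social Learning on Deterministic Networks," arXiv:2612.21919, 2026.
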